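# Inexact Pricing for MIMO Interfering Multiuser Systems: The Exact Cost of Wrong Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Interference prices are estimated, quantized and truncated before they are used. We determine how much weighted sum-rate a bounded multiplicative price error can cost in Gaussian interference channels with interference treated as noise. The answer depends on whether the prices are refreshed or frozen. We prove that: i) if dynamic prices are multiplied by any positive constant other than one, there are single-antenna networks in which every fixed point achieves an arbitrarily small fraction of the optimum; ii) if the receivers' prices are frozen at a global optimum and are correct within factors $a\le1\le b$ in the semidefinite order, the worst-case efficiency of Nash equilibria over all MIMO networks is exactly $[\min\{2\sqrt a-a,\,2\sqrt b-b\}]^+$, and it is exactly $a[2/\sqrt b-1]^+$ if the errors affect the sums charged to the transmitters; and iii) with frozen prices, waterfilling against the average past interference meets these guarantees over $T$ slots, up to an $O(\log T/T)$ term that does not depend on the cross-channels. As an application, we find the worst-case optimal quantizer for frozen scalar prices in a given range.

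## I. INTRODUCTION

A transmitter that maximizes its own rate ignores the damage it does to other links. Pricing corrects this by charging it for the marginal damage [3]. In the Distributed Dynamic Pricing Algorithm (DDPA) of Scutari, Palomar, Facchinei and Pang [1], the prices arise from a partial linearization of the sum-rate and are refreshed at every iteration. The fixed points of the DDPA are the stationary solutions, so every global optimum is among them.

That analysis assumes exact prices. Robustness to stochastic errors is announced in [1], but calibration errors, coarse quantization and the omission of distant receivers produce errors that do not average out. We ask: *if the prices are wrong by a bounded factor, how much sum-rate can be lost?* The closest results we know are the following.

– **Interference networks**: The extension [2] of the DDPA allows inexact best responses and proves convergence to stationary points, without bounding the sum-rate. The uniqueness and convergence theory of waterfilling games rests on weak-interference conditions [5], [6].

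– **Externality pricing**: The schemes in [7], [8] steer selfish users to the optimum with variable prices, assuming a concave welfare or a convex social cost. Worst-case losses from mis-scaled tolls and from partial altruism are known in congestion games [9], [10]. These results do not cover the sum-rate, whose maximization is NP-hard [4].

– **Rate surrogates**: Khan [11] found the tightest minorant of the scalar rate that is linear in the interference. Looser minorants are available for several streams [12]. These bounds certify the progress of an optimization algorithm, and do not address selfish users facing wrong prices.

Our results are as follows: i) in the worst case over networks, any constant bias in the dynamic prices destroys all good fixed points; ii) frozen prices tolerate errors, and we compute the exact worst-case loss, with no restriction on the interference strength or on the numbers of users and antennas; and iii) a parameter-free waterfilling rule attains the frozen-price guarantees in time average. The guarantees for frozen prices are relative to the profile at which the prices were computed, for instance the output of the DDPA. We do not claim to find a global optimum.

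Section II introduces the model. Section III states the main results, Section IV applies them to the design of prices, and Section V gives numerical values. Section VI concludes. All proofs are in the Appendix.

## II. PROBLEM FORMULATION

There are $Q$ links. Transmitter $q$ chooses a covariance matrix $X_q\in\mathcal K_q$, and receiver $q$ has $n_q$ dimensions. For a profile $X\in\mathcal K=\prod_q\mathcal K_q$, let
$$S_q(X)=H_{qq}X_qH_{qq}^H,\qquad R_q(X)=N_q+\sum_{j\ne q}H_{qj}X_jH_{qj}^H .$$
With $r(S,R)=\log\det(R+S)-\log\det R$, in nats, the social problem is
$$U^\star=\max_{X\in\mathcal K}U(X),\qquad U(X)=\sum_q w_q\,r\big(S_q(X),R_q(X)\big).\tag{1}$$

*Assumption 1:* Each $\mathcal K_q$ is a compact convex set of positive semidefinite matrices containing $0$. The weights $w_q$ are positive, and $N_q\succ0$. □

This assumption is in force throughout. The channels are arbitrary. Both sum-rate problems of [1] are included, the multicarrier SISO problem corresponding to diagonal matrices.

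At a profile $Z$, the price announced by receiver $q$ and the price charged to transmitter $q$ are
$$\Lambda_q(Z)=w_q\big[R_q(Z)^{-1}-(R_q(Z)+S_q(Z))^{-1}\big],\qquad \Pi_q(Z)=\sum_{j\ne q}H_{jq}^H\Lambda_j(Z)H_{jq}.\tag{2}$$
The eigenvalues $s_{q,i}$ of $R_q(Z)^{-1}S_q(Z)$ are the stream SINRs at $Z$.

Given matrices $\tilde\Pi_q\succeq0$, let $\mathcal G(\tilde\Pi)$ be the game with payoffs
$$u_q(X)=w_q\,r\big(S_q(X),R_q(X)\big)-\operatorname{tr}(\tilde\Pi_qX_q).$$
Each payoff is continuous and concave in the user's own variable, so a Nash equilibrium (NE) exists. A *coarse correlated equilibrium* is a distribution on $\mathcal K$ with $\mathbb E\,u_q(X)\ge\mathbb E\,u_q(Y_q,X_{-q})$ for all $q$ and all $Y_q\in\mathcal K_q$.

We consider two ways in which prices frozen at $Z$ can be wrong. All error factors are positive.

**(R) Receiver errors.** The receivers announce $\tilde\Lambda_q$ with $a_q\Lambda_q(Z)\preceq\tilde\Lambda_q\preceq b_q\Lambda_q(Z)$, and $\tilde\Pi_q=\sum_{j\ne q}H_{jq}^H\tilde\Lambda_jH_{jq}$.

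**(T) Transmitter errors.** The transmitters use any $\tilde\Pi_q$ with $a\Pi_q(Z)\preceq\tilde\Pi_q\preceq b\Pi_q(Z)$.

The wrong matrices need not commute with the true ones. Model (R) with common factors $a,b$ is a special case of (T).

## III. DYNAMIC AND FROZEN PRICES

### A. A first look at biased dynamic prices: why do they fail?

Multiply all prices in the DDPA by $\alpha>0$. With proximal gain $\tau>0$, the update is
$$X_q^{n+1}=\operatorname*{argmax}_{Y_q\in\mathcal K_q}\Big\{w_q\,r\big(H_{qq}Y_qH_{qq}^H,R_q(X^n)\big)-\alpha\operatorname{tr}\big(\Pi_q(X^n)Y_q\big)-\tfrac\tau2\|Y_q-X_q^n\|_F^2\Big\}.\tag{3}$$
This map is continuous, so it has a fixed point. For every $\tau$, its fixed points are the profiles $X$ that are NEs of $\mathcal G(\alpha\Pi(X))$.

One might expect a small bias to cost little. However, slightly low prices admit slightly inefficient users. Their interference lowers the next prices, which admit still less efficient users, and the losses compound. High prices cause a similar cascade.

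**Theorem 1.** *For every $\alpha\in(0,\infty)\setminus\{1\}$ and $\varepsilon>0$, there is a weighted single-carrier SISO network in which every fixed point $X$ of (3) satisfies $U(X)\le\varepsilon U^\star$.*

In these networks, no choice of $\tau$ or of the starting point helps. Even when started at a global optimum, (3) either fails to converge or converges to a poor profile. The coefficient of the price term therefore matters. (The MIMO response in [1, Sec. IV] is printed with a coefficient 2. We use the gradient (2) throughout.)

### B. The exact cost of wrong frozen prices

Freezing the prices stops the cascade. The game $\mathcal G(\tilde\Pi)$ may have many equilibria, and we control all of them through
$$\Phi(X)=\sum_q\max_{Y_q\in\mathcal K_q}u_q(Y_q,X_{-q})+\sum_q\operatorname{tr}(\tilde\Pi_qX_q),\qquad V=\min_{X\in\mathcal K}\Phi(X).\tag{4}$$
The difference $\Phi-U$ is the Nikaidô–Isoda gap [16].

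**Proposition 2.** *For any $\tilde\Pi_q\succeq 0$, the function $\Phi$ is convex and $V\ge0$. Every coarse correlated equilibrium of $\mathcal G(\tilde\Pi)$, and hence every NE, has expected sum-rate at least $V$.*

Bounding $V$ by comparison with a fixed deviation is a smoothness argument in the sense of [13]. Convexity in the opponents' actions is also used in [14], together with concavity of the welfare, which fails here. Define
$$\eta(\alpha)=2\sqrt\alpha-\alpha=1-(1-\sqrt\alpha)^2,$$
$$\delta(\alpha,s)=\sup_{\rho>0}\Big[\log(1+s)-\log\Big(1+\frac s\rho\Big)-\frac{\alpha s}{1+s}(\rho-1)\Big].\tag{5}$$
We will see that $\delta(\alpha,s)$ is the loss caused by multiplying the price of one stream of SINR $s$ by $\alpha$.

**Theorem 3.** *Let $Z\in\mathcal K$ be any profile.*

*(a) Under (R),*
$$V\ge U(Z)-\sum_q w_q\sum_i\max\{\delta(a_q,s_{q,i}),\,\delta(b_q,s_{q,i})\}.\tag{6}$$
*Moreover,*
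$$\delta(\alpha,s)\le\min\big\{(1-\sqrt\alpha)^2\log(1+s),\ \alpha-1-\log\alpha\big\}.\tag{7}$$
*In particular, with common factors, $V\ge\min\{\eta(a),\eta(b)\}\,U(Z)$.*

*(b) Under (T), $V\ge\frac ab\,\eta(b)\,U(Z)$.*

None of these bounds involves the cross-channels beyond the SINRs at $Z$. They cannot be improved, even if $Z$ is required to be globally optimal. Define the *worst-case efficiency* of an error model as the infimum of $U(Y)/U^\star$ over all networks with $U^\star>0$, all global maximizers $Z$, all admissible prices, and all NEs $Y$.

**Theorem 4.** *(a) For $0<a\le1\le b$, the worst-case efficiency is*
$$\big[\min\{\eta(a),\eta(b)\}\big]^+\ \text{ under (R)},\qquad \frac ab\,[\eta(b)]^+\ \text{ under (T)}.$$
*Both values are approached by single-carrier SISO networks.*

*(b) For all $\alpha,s>0$, there are two-user SISO networks with the following property. User 1 has unit weight and SINR $s$ at a global maximizer, only its price is multiplied by $\alpha$, and the loss $U^\star-U(Y)$ at an NE is arbitrarily close to $\delta(\alpha,s)$.*

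The location of the error determines its order. For $a=1-\epsilon$ and $b=1+\epsilon$, receiver errors cost $\epsilon^2/4+O(\epsilon^3)$ of the optimum, whereas transmitter errors cost $2\epsilon+O(\epsilon^2)$. The direction also matters. Underpricing by any fixed factor retains a positive fraction of the optimum, while overpricing by a factor of four can lose everything. Doubling all frozen prices costs at most $3-2\sqrt2\approx17.2\%$, in contrast with Theorem 1.

### C. Attaining the guarantees by waterfilling

The users do not have to reach an equilibrium to obtain $V$. It suffices that each responds to the average interference it has measured.

**Algorithm 1: Averaged Waterfilling with Frozen Prices**

**Data:** Prices $\tilde\Pi_q\succeq0$. Set $\bar R_q^0=N_q$ and $n=0$.

**(S.1):** Simultaneously, each user transmits with any
$$B_q^n\in\operatorname*{argmax}_{Y_q\in\mathcal K_q}\big\{w_q\,r(H_{qq}Y_qH_{qq}^H,\bar R_q^n)-\operatorname{tr}(\tilde\Pi_qY_q)\big\}.$$

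**(S.2):** Each user measures $R_q(B^n)$ and sets $\bar R_q^{n+1}=\big[(n+1)\bar R_q^n+R_q(B^n)\big]/(n+2)$.

**(S.3):** Set $n\leftarrow n+1$ and go to (S.1).

Let $D=\sum_qw_qn_q$. Let $C_0=\sum_qw_q\max_{X_q}r(H_{qq}X_qH_{qq}^H,N_q)$ be the weighted sum of the interference-free capacities.

**Theorem 5.** *For all channels, all prices $\tilde\Pi_q\succeq0$, and all $T\ge1$,*
$$\frac1T\sum_{n=0}^{T-1}U(B^n)\ \ge\ V-\frac{C_0+\frac D2(1+\log T)}{T}.$$

The algorithm needs no proximal gain, Lipschitz constant or further price exchange. Averaged waterfilling without prices is studied in [6]. Theorem 5 needs no weak-interference condition, but it concerns throughput and does not assert that the iterates converge. Its proof adapts the Lyapunov argument of [15] for zero-sum games. The new ingredient is a bound on the discretization error that holds uniformly over all channels.

## IV. PRICE DESIGN FOR SISO AND MIMO PROBLEMS

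Since overpricing is more dangerous than underpricing, an uncertain price should not be set at the geometric center of its range. For $\kappa>1$, put
$$c=\frac{4\kappa}{(1+\sqrt\kappa)^2},\qquad E(\kappa)=\eta(c)=\eta(c/\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}=\operatorname{sech}^2\Big(\frac{\log\kappa}4\Big).$$

**Corollary 6.** *Let $Z$ be a global maximizer, and let the prices be frozen.*

*(a) Suppose that estimates with $\hat\Lambda_q\preceq\Lambda_q(Z)\preceq\kappa\hat\Lambda_q$ are available. Announcing $c\hat\Lambda_q$ gives $V\ge E(\kappa)U^\star$. No deterministic rule that computes the receiver prices from the estimates alone has a larger worst-case efficiency.*

*(b) Suppose that the receiver prices are scalars, as in MISO networks or on each carrier of a SISO network. Suppose that the nonzero ones lie in $[v,\Delta v]$, where $\Delta>1$, and that a zero price is signaled separately. Among quantizers with $L$ levels, common to all receivers, the largest worst-case efficiency is*
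$$\operatorname{sech}^2\Big(\frac{\log\Delta}{4L}\Big).$$
*It is attained by $L$ cells of equal ratio $\kappa=\Delta^{1/L}$, each represented by $c$ times its lower endpoint.*

Theorem 3(b) also covers the omission of distant receivers. If each transmitter retains only some terms of the sum in (2), and these add up to at least $a\Pi_q(Z)$, then $V\ge aU(Z)$.

## V. NUMERICAL VALUES

The table evaluates the exact worst-case efficiencies for frozen prices with errors of at most $\pm d$ dB, that is, $b=1/a=10^{d/10}$.

| $d$ | Model (T) | Model (R) | Model (R), rescaled as in Corollary 6 |
|---|---|---|---|
| 1 | 0.622 | 0.985 | 0.987 |
| 3 | 0.208 | 0.830 | 0.890 |
| 6 | 0.001 | 0.009 | 0.642 |
| 10 | 0 | 0 | 0.331 |

For scalar prices spanning 60 dB, quantizers with 8, 16 and 32 levels guarantee about 83%, 95% and 99% of the optimum, for any number of users.

## VI. CONCLUSIONS

A constant bias in dynamic interference prices can make every fixed point arbitrarily inefficient. The same bias in prices frozen at an optimum loses at most a fraction $(1-\sqrt\alpha)^2$ of the sum-rate, in every MIMO network. We determined the exact worst-case loss for errors at either end of the price exchange and showed that averaged waterfilling meets the resulting guarantees in time average. The networks in Theorem 1 use unequal weights and a number of users that grows as $\varepsilon\to0$. The exact losses for a fixed number of users remain open.

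## APPENDIX

In the single-carrier SISO examples, $p_q\in[0,P_q]$ is a power and a *gain* is a squared channel magnitude. We write $\theta=s/(1+s)$ for an SINR $s$, so that $\Lambda_q=w_q\theta_q/R_q$. With direct gain $h_q$, the marginal rate of user $q$ is $w_qh_q/(R_q+h_qp_q)$. A profile is an NE if and only if this is at least $\tilde\Pi_q$ whenever $p_q>0$, and at most $\tilde\Pi_q$ whenever $p_q<P_q$.

### A. Proof of Theorem 1

*Case $\alpha<1$.* Choose an integer $m\ge1$ and a number $\beta$ with $\alpha+1/m<\beta<1$. For $k=0,\dots,K$, take $m^k$ users of weight $\beta^k$. All gains, noise powers and budgets equal one. The user of weight one, transmitting alone, gives $U^\star\ge\log2$.

At a fixed point, put
$$J=1+\sum_jp_j,\qquad u=\sum_j\frac{w_jp_j}{J-p_j}.$$
Then $U\le u$ and $\Pi_q\le u/J$, while the marginal rate of user $q$ is $w_q/J$. Hence $w_q>\alpha u$ forces $p_q=1$. In particular, not all powers vanish. Since $J-p_j\ge\sum_ip_i$, the number $u$ is at most the power-weighted mean of the weights, so $u\le1$.

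Let $k\le K$ be the largest index with $\beta^k>\alpha u$. Classes $0,\dots,k$ use full power, and the other classes can only lower the mean. Therefore
$$u\le\frac{\sum_{i\le k}(m\beta)^i}{\sum_{i\le k}m^i}\le\frac{\beta^{k+1}}{\beta-1/m}<\frac{\beta^{k+1}}\alpha .$$
By maximality, $k=K$. Thus $U/U^\star\le\beta^{K+1}/(\alpha\log2)$, which tends to zero as $K\to\infty$.

*Case $\alpha>1$.* Choose $\lambda>1$ and $\xi>0$ with $\lambda<\alpha(1-\xi)$. Take users $q=0,\dots,K$ with weights $\lambda^{-q}$, unit direct gains, unit noise and budget $P\ge2/\xi$. User $q$ interferes only with the users $k>q$, with gain $g=\xi/(2\alpha K)$. Then $R_q=1+g\sum_{j<q}p_j$ is nondecreasing in $q$, and
$$\Pi_q=g\sum_{k>q}\frac{w_k\theta_k}{R_k}\le\frac{gKw_q}{R_q}.$$

Consider a fixed point. If $p_q<P$, then $1-\theta_q=R_q/(R_q+p_q)\le\alpha\Pi_qR_q/w_q\le\xi$. If $p_q=P$, then $1-\theta_q\le R_q/P\le1/P+gK\le\xi$. So every user is active with $\theta_q\ge1-\xi$, and consequently $w_q\theta_q\ge\alpha p_q\Pi_q$.

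Summing the last inequality over $q=j,\dots,K-1$ gives
$$\lambda\sum_{k>j}w_k\ \ge\ \alpha\sum_{k>j}w_k\theta_k\Big(1-\frac{R_j}{R_k}\Big)\ \ge\ \alpha(1-\xi)\Big(1-\frac{R_j}{R_{j+1}}\Big)\sum_{k>j}w_k .$$
Hence $R_{j+1}/R_j\le C:=[1-\lambda/(\alpha(1-\xi))]^{-1}$. The SINR of each user $j<K$ is $(R_{j+1}/R_j-1)/g\le C/g$. It follows that
$$U\le K\log(1+C/g)+\lambda^{-K}\log(1+P),$$
whereas $U^\star\ge\log(1+P)$. Choose $K$ with $\lambda^{-K}<\varepsilon$ and then let $P\to\infty$. ∎

### B. Reduction from matrices to scalars

For $u\ge0$, let $\Omega(u)=\inf_{\rho>0}[\log(1+u/\rho)+\rho]$. This nondecreasing function is the scalar transform of [11]. Rescaling $\rho$ gives, for $s,\mu\ge0$,
$$\inf_{\rho>0}\big[\log(1+s/\rho)+\mu\rho\big]=\Omega(s\mu),\qquad\text{and so}\qquad\delta(\alpha,s)=\log(1+s)+\alpha\theta-\Omega(\alpha\theta s).\tag{8}$$

We use two published facts. The Golden–Thompson inequality states that $\operatorname{tr}e^{F+G}\le\operatorname{tr}(e^Fe^G)$ for Hermitian $F,G$ [18]. The Marčenko–Pastur law $\nu(dt)=\frac1{2\pi}\sqrt{(4-t)/t}\,dt$ on $(0,4)$ satisfies $\int(u+t)^{-1}\nu(dt)=\frac12(\sqrt{1+4/u}-1)$ for $u>0$ [19].

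**Lemma 7.** *(a) If $S,M\succeq0$ and $R\succ0$, then*
$$r(S,R)+\operatorname{tr}(MR)\ge\operatorname{tr}\Omega(S^{1/2}MS^{1/2}).$$

*(b) Let $A,C\succeq0$ have eigenvalues $a_i,c_j$ and orthonormal eigenvectors $e_i,v_j$. Put $m_{ij}=|e_i^Hv_j|^2$, a doubly stochastic matrix. Then*
$$\operatorname{tr}\Omega(A^{1/2}CA^{1/2})\ge\sum_{i,j}m_{ij}\,\Omega(a_ic_j).$$

*Proof.* By continuity, assume $S\succ0$ and $A\succ0$.

(a) Put $W=S^{-1/2}RS^{-1/2}$ and $G=S^{1/2}MS^{1/2}$. The left side equals $\operatorname{tr}f(W)+\operatorname{tr}(GW)$, where $f(\rho)=\log(1+1/\rho)$ is convex. In an eigenbasis of $G$, Jensen's inequality gives $\operatorname{tr}f(W)\ge\sum_if(W_{ii})$. By (8), $f(W_{ii})+G_{ii}W_{ii}\ge\Omega(G_{ii})$.

(b) For $u>0$, the minimizer defining $\Omega(u)$ solves $\rho(\rho+u)=u$. Thus $\Omega'(u)=1/(\rho+u)=\frac12(\sqrt{1+4/u}-1)$. Since $\Omega(0)=0$,
$$\Omega(u)=\int\log(1+u/t)\,\nu(dt).$$
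After replacing $C$ by $C/t$, it suffices to prove the inequality with $\log(1+u)$ in place of $\Omega(u)$. Golden–Thompson gives
$$\operatorname{tr}e^{-y(A^{-1}+C)}\le\sum_{i,j}m_{ij}e^{-y(1/a_i+c_j)},\qquad y>0.$$
Using $\log x=\int_0^\infty(e^{-y}-e^{-yx})\,dy/y$, we obtain
$$\log\det(A^{-1}+C)\ge\sum_{i,j}m_{ij}\log(1/a_i+c_j).$$
Adding $\log\det A=\sum_{i,j}m_{ij}\log a_i$ completes the proof. ∎

### C. Proofs of Proposition 2 and Theorem 3

*Proposition 2.* The identity $r(S,R)=\int_0^1\operatorname{tr}[(R+tS)^{-1}S]\,dt$ shows that $r$ is convex in $R$. Thus $u_q(Y_q,\cdot)$ is convex, and so is $\Phi$. Also $\Phi\ge U\ge0$.

At a coarse correlated equilibrium, Jensen's inequality gives $\mathbb E\,u_q(X)\ge u_q(Y_q,\mathbb EX_{-q})$ for every $Y_q$. Maximize over $Y_q$, sum over $q$, and add the expected payments. The result is $\mathbb E\,U(X)\ge\Phi(\mathbb EX)\ge V$. ∎

*Inequality (7).* The first bound is a form of the tangent inequality behind the surrogates in [12], and we use the integral device described there. Apply $1/y\ge2k-k^2y$ with $k=\sqrt\alpha/(1+ts)$:
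$$\log\Big(1+\frac s\rho\Big)=\int_0^1\frac{s\,dt}{\rho+ts}\ \ge\ \eta(\alpha)\log(1+s)-\alpha\theta(\rho-1).$$
For the second bound, use the inequality of [17], $\log(1+s/\rho)\ge\log(1+s)-\theta\log\rho$, which follows from convexity in $\log\rho$. It gives
$$\delta(\alpha,s)\le\theta\sup_{\rho>0}\,[\log\rho-\alpha(\rho-1)]=\theta(\alpha-1-\log\alpha).$$
Taking $\rho=1/\sqrt\alpha$ in (5) and combining with the first bound also shows that
$$\lim_{s\downarrow0}\frac{\delta(\alpha,s)}{\log(1+s)}=(1-\sqrt\alpha)^2.\tag{9}$$

*Theorem 3(a).* Choose $Y_q=Z_q$ in (4), and regroup the payments by receiver. For every $X$,
$$\Phi(X)\ge\sum_q\Big\{w_q\,r\big(S_q(Z),R_q(X)\big)+\operatorname{tr}\big[\tilde\Lambda_q(R_q(X)-R_q(Z))\big]\Big\}.\tag{10}$$

Fix $q$ and drop the index. The transformation $(S,R,\Lambda)\mapsto(GSG^H,GRG^H,G^{-H}\Lambda G^{-1})$, with $G$ invertible, preserves the expression in braces, formula (2) for $\Lambda$, and the semidefinite order. We may therefore assume
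$$R(Z)=I,\qquad S(Z)=\operatorname{diag}(s_i),\qquad \Lambda(Z)=w\Theta,\quad\Theta=\operatorname{diag}(\theta_i).$$
By (R), we can write $\tilde\Lambda=w\Theta^{1/2}C\Theta^{1/2}$ with $aI\preceq C\preceq bI$. On $\ker\Theta$, where $\tilde\Lambda$ vanishes, set $C=aI$.

Apply Lemma 7(a) with $M=\tilde\Lambda/w$, and then Lemma 7(b) with $A=\operatorname{diag}(s_i\theta_i)$. Since $\operatorname{tr}M=\sum_{i,j}m_{ij}\theta_ic_j$, the expression in braces is at least
$$w\sum_{i,j}m_{ij}\big[\Omega(s_i\theta_ic_j)-\theta_ic_j\big]=w\sum_{i,j}m_{ij}\big[\log(1+s_i)-\delta(c_j,s_i)\big].$$
By (5), $\delta$ is convex in its first argument, so $\delta(c_j,s_i)\le\max\{\delta(a,s_i),\delta(b,s_i)\}$. This proves (6). The relative bound follows from (7).

*Theorem 3(b).* Let $t=a/b\le1$. The profile $tZ$ is feasible, and $r(tS,R)\ge t\,r(S,R)$ by concavity. Choosing $Y_q=tZ_q$ in (4) and using (T), we get
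$$\begin{aligned}\Phi(X)&\ge\sum_q\Big\{t\,w_q\,r\big(S_q(Z),R_q(X)\big)-tb\operatorname{tr}(\Pi_q(Z)Z_q)+a\operatorname{tr}(\Pi_q(Z)X_q)\Big\}\\&=t\sum_q\Big\{w_q\,r\big(S_q(Z),R_q(X)\big)+b\operatorname{tr}\big[\Lambda_q(Z)(R_q(X)-R_q(Z))\big]\Big\}.\end{aligned}$$
The last sum is the right side of (10) for $\tilde\Lambda_q=b\Lambda_q(Z)$. We have just shown that it is at least $\eta(b)U(Z)$. ∎

### D. Proofs of Theorem 4 and Corollary 6

The lower bounds on efficiency follow from Proposition 2 and Theorem 3. Exact prices give efficiency one and zero loss. The following networks supply the remaining upper bounds.

*Example 1: one mispriced receiver.* Fix $s>0$ and $\alpha\ne1$. The maximizer $\rho$ in (5) solves $s/(\rho(\rho+s))=\alpha\theta$. It exceeds one exactly when $\alpha<1$, and $\delta(\alpha,s)>0$.

User 1 has unit weight and budget, direct gain $s$, and causes no interference. It therefore uses full power at every NE and at every optimum. User 2 has direct gain $\epsilon$, unit noise, budget $P_2=|\rho-1|$, and interferes with user 1 with gain one.

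If $\alpha<1$, give user 1 unit noise and set $w_2=\alpha\theta(1+\epsilon P_2)/\epsilon$. Then
$$U(1,p)\le\log\Big(1+\frac s{1+p}\Big)+\alpha\theta(1+\epsilon P_2)\,p .$$
The right side is convex in $p$. It equals $\log(1+s)$ at $p=0$ and $\log(1+s)-\delta(\alpha,s)+\alpha\theta\epsilon P_2^2$ at $p=P_2$. For small $\epsilon$, the profile $Z=(1,0)$ is thus optimal, with $\Lambda_1(Z)=\theta$ and $\Lambda_2(Z)=0$.

The marginal rate of user 2 at $P_2$ is $\alpha\theta$. So $Y=(1,P_2)$ is an NE whenever $\tilde\Lambda_1\le\alpha\Lambda_1(Z)$. As $\epsilon\to0$, the loss tends to $\delta(\alpha,s)$. By (9), the efficiency then tends to $\eta(\alpha)$ as $s\to0$.

If $\alpha>1$, give user 1 noise $\rho$ and set $w_2=\alpha\theta/\epsilon$, with $\epsilon\le1$. Then
$$\frac{\partial U(1,p)}{\partial p}=\alpha\theta\Big[\frac1{1+\epsilon p}-\frac{\rho(\rho+s)}{(\rho+p)(\rho+p+s)}\Big]\ge0,$$
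because the last fraction is at most $1/(1+p/\rho)$ and $\rho<1$. So $Z=(1,P_2)$ is optimal, and user 1 has SINR $s$ there. At the price $\alpha\theta$, the profile $Y=(1,0)$ is an NE. The loss again tends to $\delta(\alpha,s)$. This proves Theorem 4(b).

*A family with many users.* Fix $0<\omega<\phi<1$. Take $n$ *strong* users with weight $1/\epsilon$ and budget 1. Optionally, add $n$ *weak* users with weight $\omega/\epsilon$ and budget 2. All direct gains are $\epsilon$, all cross gains are $\phi/n$, and all noise powers are $1-\phi$.

Let $n\sigma$ and $nt$ be the total powers of the two groups, and let $J=1-\phi+\phi(\sigma+t)$. Uniformly over feasible profiles, as $n\to\infty$ and $\epsilon\to0$,
$$R_q=J+o(1),\qquad\frac Un=\frac{\sigma+\omega t}J+o(1),\qquad\frac{\partial U}{\partial p_q}=\frac{\epsilon w_q}J-\frac{\phi(\sigma+\omega t)}{J^2}+o(1).$$
For a strong user, the limiting derivative is $[1-\phi+\phi(1-\omega)t]/J^2>0$. For a weak user at $\sigma=1$, it is $(\omega-\phi)/J^2<0$. Both are bounded away from zero. Hence, for large $n$ and small $\epsilon$, the global maximizer $Z$ has the strong users at full power and the weak users silent. Moreover, $U^\star/n\to1$ and $\Pi_q(Z)\to\phi$ for all $q$.

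*Example 2: overpricing.* Let $b>1$. Omit the weak users and set $\phi=\max\{b^{-1/2},1/2\}$. Suppose that $\tilde\Lambda_q\ge b\Lambda_q(Z)$ for all $q$.

At any NE, either all users are silent, or some active user has $1/(R_q+\epsilon p_q)\ge\tilde\Pi_q\ge b\phi-o(1)$. In the latter case $J\le1/(b\phi)+o(1)$. In both cases $\sigma\le[2-\sqrt b]^++o(1)$. Since $\sigma/J$ increases with $\sigma$, the efficiency is at most $[\eta(b)]^++o(1)$.

Examples 1 and 2 prove Theorem 4(a) for (R). They also prove it for (T) when $b\ge4$.

*Example 3: transmitter errors.* Let $a\le1\le b<4$ and $a<b$. Include the weak users. Choose $a/b<\omega<\phi<1$, with $\omega$ close to $a/b$ and $\phi$ close to $b^{-1/2}$. Charge $b\Pi_q(Z)$ to the strong users and $a\Pi_q(Z)$ to the weak users.

Let the strong users be silent. Let every weak user transmit at the power $t$ that solves $\omega/(R_q+\epsilon t)=a\Pi_q(Z)$, which is a linear equation in $t$. Then
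$$J\to\frac\omega{a\phi},\qquad t\to\frac1\phi\Big(\frac\omega{a\phi}-1+\phi\Big).$$
The latter limit is close to $2-\sqrt b\in(0,1]$, so $t$ is feasible. The marginal rate of a silent strong user tends to $a\phi/\omega<b\phi$. The profile is therefore an NE for large $n$ and small $\epsilon$.

Its efficiency tends to the limit of $\omega t/J$. Letting $\omega\to a/b$ and $\phi\to b^{-1/2}$ gives $a(2/\sqrt b-1)=\frac ab\eta(b)$. This completes the proof of Theorem 4. ∎

*Corollary 6.* Both guarantees follow from Theorem 3(a) with $a=c/\kappa$ and $b=c$. For the converses, note that Example 1 with $\alpha<1$ and Example 2 each have a single nonzero value of the true receiver price. Scaling all weights makes this value any prescribed positive number.

(a) Give the rule $n$ scalar estimates equal to 1, followed by one estimate equal to 0.

Suppose its first $n$ outputs are all at least $c$. Use Example 2 with true prices 1, adding a last user whose gains are all zero. The efficiency is at most $\eta(c)+o(1)$.

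Otherwise some output $j\le n$ is below $c$. Use Example 1 with $\alpha=c/\kappa$. User $j$ is the victim and has true price $\kappa$, and the last user is the interferer. Make each remaining user isolated, with weight $\xi$, unit budget, and direct gain and noise both equal to $\xi/2$. Its true price is 1, and its contribution to $U$ vanishes as $\xi\to0$. The efficiency approaches $\eta(c/\kappa)$.

Since $n$ is arbitrary, the worst-case efficiency is at most $E(\kappa)$.

(b) A positive level $\ell$ satisfies $c/\kappa<\ell/x<c$ only for $x$ in an open interval of ratio $\kappa$. No $L$ such intervals cover the closed interval $[v,\kappa^Lv]$. Some true price $x$ is therefore mapped to a level at most $(c/\kappa)x$ or at least $cx$. Apply Example 1 or Example 2, respectively. ∎

### E. Proof of Theorem 5

For $0<\gamma<1$, put $\chi(\gamma)=-\log(1-\gamma)-\gamma$. Its power series gives $\chi(\gamma)\le\gamma^2/(2(1-\gamma))$. Define
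$$g_q(R)=\max_{Y\in\mathcal K_q}\big\{w_q\,r(H_{qq}YH_{qq}^H,R)-\operatorname{tr}(\tilde\Pi_qY)\big\}.$$

**Lemma 8.** *Let $R,R'\succ0$, let $B$ attain $g_q(R)$, and put $S=H_{qq}BH_{qq}^H$. Then*
$$g_q\big((1-\gamma)R+\gamma R'\big)\le(1-\gamma)g_q(R)+\gamma\big[w_q\,r(S,R')-\operatorname{tr}(\tilde\Pi_qB)\big]+w_qn_q\chi(\gamma).$$

*Proof.* Divide by $w_q$, absorbing it into the price, and drop the index $q$. After a congruence at the receiver, assume $R+S=I$. Write $A=(1-\gamma)R+\gamma R'$.

First-order optimality of $B$ gives $\operatorname{tr}[\tilde\Pi(Y-B)]\ge\operatorname{tr}(HYH^H-S)$ for all feasible $Y$. Hence
$$g(A)\le\max_{W\succeq0}\{r(W,A)-\operatorname{tr}W\}+\operatorname{tr}S-\operatorname{tr}(\tilde\Pi B).$$
The maximum is attained at $W=(I-A)^+$. It equals $\log\det(I+M)-\operatorname{tr}(MA)$, where $M=(A^{-1}-I)^+$. Since $r(S,R)=-\log\det(I-S)$, it remains to show that
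$$\log\det(I+M)-(1-\gamma)\operatorname{tr}[M(I-S)]+\operatorname{tr}S+(1-\gamma)\log\det(I-S)-\gamma\big[r(S,R')+\operatorname{tr}(MR')\big]\le n_q\chi(\gamma).$$

Let $\sigma_i\in[0,1)$ and $\mu_j\ge0$ be the eigenvalues of $S$ and $M$. By both parts of Lemma 7, the left side is at most $\sum_{i,j}m_{ij}\,e(\sigma_i,\mu_j)$, where
$$e(\sigma,\mu)=\log(1+\mu)-(1-\gamma)\mu(1-\sigma)+\sigma+(1-\gamma)\log(1-\sigma)-\gamma\Omega(\sigma\mu).$$
As $\sum_{i,j}m_{ij}=n_q$, it suffices to prove $e\le\chi(\gamma)$.

Put $\zeta=(1+\mu)(1-\sigma)$. Evaluating (8) at its minimizer gives $\Omega(t^2/(1-t))=t-\log(1-t)$ for $0\le t<1$.

If $\zeta\ge1$, then $\mu\ge\sigma/(1-\sigma)$. By monotonicity, $\Omega(\sigma\mu)\ge\sigma-\log(1-\sigma)$, so
$$e\le\log\zeta-(1-\gamma)(\zeta-1)\le\chi(\gamma).$$

If $\zeta<1$, then $t=\mu/(1+\mu)<\sigma$, and $\Omega(\sigma\mu)\ge\Omega(t\mu)=t+\log(1+\mu)$. Since $\sigma-t=(1-\zeta)/(1+\mu)\le1-\zeta$,
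$$e\le(1-\gamma)(\log\zeta+1-\zeta)+\gamma(1-\zeta)\le\gamma+(1-\gamma)\log(1-\gamma)=\sum_{k\ge2}\frac{\gamma^k}{k(k-1)}\le\chi(\gamma).\qquad∎$$

To prove the theorem, set $X^0=0$ and $X^{n+1}=(1-\gamma_n)X^n+\gamma_nB^n$, with $\gamma_n=1/(n+2)$. Because $R_q$ is affine, $\bar R_q^n=R_q(X^n)$.

Apply Lemma 8 with $R=R_q(X^n)$ and $R'=R_q(B^n)$. Sum over $q$ and add $\sum_q\operatorname{tr}(\tilde\Pi_qX_q^{n+1})$. The payments at $B^n$ cancel, leaving
$$\Phi(X^{n+1})\le(1-\gamma_n)\Phi(X^n)+\gamma_nU(B^n)+D\chi(\gamma_n).$$
Multiplying by $n+2$ gives
$$(n+2)\Phi(X^{n+1})\le(n+1)\Phi(X^n)+U(B^n)+\frac D{2(n+1)}.$$
Sum over $n=0,\dots,T-1$. The theorem follows from $\Phi(X^T)\ge V\ge0$, $\Phi(0)\le C_0$, and $\sum_{n<T}1/(n+1)\le1+\log T$. ∎
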